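\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\pr}{\operatorname{Pr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\eq}{\operatorname{eq}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\sel}[3]{\langle #1;\,#2,\,#3\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

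\title{Code Sizes in Term Coding:\\
A Graded Spectrum Theorem for Instances of Positive Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite system $\Gamma$ of term equations in $v$ variables, Riis's maximum code size $S_n(\Gamma)$ counts
the solutions under the best choice of operations on an $n$-element set. We ask which functions of $n$ arise in
this way, and give a complete answer when the density $S_n(\Gamma)/n^v$ is bounded away from zero.
A sequence $(d_n)$ in $[0,1]$ with $\inf d_n>0$ is the density of some system, exactly and at every $n$, if and
only if three conditions hold: $d_{mn}\ge d_md_n$ with $d_1=1$; $|d_{n+1}-d_n|=O(1/n)$; and, for some $k$, the
numbers $n^kd_n$ are integers whose lower bounds can be verified nondeterministically in time polynomial in $n$.
Without the positivity assumption, the same conditions describe the densities above any fixed positive threshold.
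It follows that densities need not converge, that their limits are precisely the limit-computable reals in $[0,1]$,
and that no algorithm separates systems with models of all large orders from systems whose density is at most
$1\%$ at every order $n\ge2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{From exponents to exact code sizes}

Let $\Gamma$ be a finite system of term equations in $v$ variables. Riis \cite{Riis-a} defines $S_n(\Gamma)$ as the
maximum number of solutions of $\Gamma$ over all interpretations of its function symbols on an $n$-element set.
We call
\[
  \delta_n(\Gamma):=S_n(\Gamma)/n^v
\]
the \emph{density} of $\Gamma$. It equals $1$ at the orders where $\Gamma$, read as a system of identities, has a
model. At the other orders it measures the best near miss. For instance, there is no Steiner quasigroup of order
$4$, but the Steiner identities have density at least $13/16$ there \cite{Riis-a}.

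Riis's sandwich theorem identifies $\lim\log_nS_n(\Gamma)$ with a guessing number. Since it rescales the alphabet,
it does not determine leading constants, and all systems whose density stays above a positive constant receive the
full exponent $v$. This leads to an inverse question: \emph{which sequences are densities?}

Three restrictions are easy to find. Interpretations can be multiplied, so densities are supermultiplicative.
One letter can be added or deleted, so consecutive densities differ by $O(1/n)$. An interpretation can be guessed
and its solutions counted, so lower bounds on the integer $n^v\delta_n(\Gamma)$ can be verified in time polynomial
in $n$. We call a sequence \emph{admissible} if it obeys these restrictions (Definition~\ref{def:admissible}).

Our main result, Theorem~\ref{thm:main}, says that at positive density there is no further restriction.
For every admissible sequence $(d_n)$ and every $\eta>0$ there is a system $\Gamma$ with
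\[
  d_n\ \le\ \delta_n(\Gamma)\ \le\ \max\{d_n,\eta\}\qquad\text{for all }n\ge1 .
\]
If $\inf d_n>0$, this gives $\delta_n(\Gamma)=d_n$ with no error term and no exceptional order. We deduce a
description, up to a factor $n^j$, of all code sizes of order $\Theta(n^k)$ with $k$ an integer
(Corollary~\ref{cor:sizes}).

\subsection{An example: an irrational leading constant}

Put $d_n=\lceil n/\sqrt{10}\,\rceil/n$. Then $d_1=1$ and $\frac14\le d_n\le\frac12$ for $n\ge2$, so $d$ is
supermultiplicative. Consecutive terms differ by at most $1/n$, and a positive integer $s$ is at most $nd_n$ exactly
when $10(s-1)^2<n^2$. Hence one finite system of equations satisfies
\[
  S_n(\Gamma)=n^{v-1}\bigl\lceil n/\sqrt{10}\,\bigr\rceil\qquad\text{for every }n\ge1 .
\]
Section~\ref{sec:applications} shows that the leading constant can also be transcendental or uncomputable, or fail
to exist.

\subsection{Scope}

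The systems we construct are single-sorted and contain equations only. They use many variables and symbols, and
they use symbols repeatedly. We make no corresponding claim for diversified systems, in which each symbol occurs
once. We also do not characterise the rates at which a density can tend to zero, so the set of possible exponents
is not determined here.

\subsection{Earlier work and the present contribution}

The closest earlier result is McKenzie's theorem on equational spectra \cite{McK}: the multiplicative closure of a
first-order spectrum, with $1$ adjoined, is the set of orders of the finite models of an identity. First-order
spectra are the sets in the complexity class $\NE$ \cite{JS,Fagin}. Together these results describe the possible
sets $\{n:\delta_n(\Gamma)=1\}$. They concern algebras that satisfy the equations everywhere. To prescribe the value
of $\delta_n(\Gamma)$ at the remaining orders, one has to control every algebra that violates the equations, and to
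do so to within a single assignment. That is the contribution of this paper.

Within Term Coding, Riis has shown that the alphabet sizes admitting perfect dispersion are multiplicatively closed
\cite{Riis-b}, and that attaining certain exact thresholds is undecidable \cite{Riis-c,Riis-d}.
Card\'o \cite{Cardo} studies a different set of satisfaction probabilities, in which the algebra is fixed and the
equation varies. We know of no earlier treatment of the inverse problem for $S_n(\Gamma)$.

Several of our tools adapt known ideas. Replacing formulas by idempotent-valued terms, so that finite models split
into products, is the discriminator method of universal algebra; compare \cite{McK}. Levi showed that an almost
associative cancellative operation is close to a group (see the account in \cite{GL}).
Lemma~\ref{lem:ring} is a version for rings with arbitrary extra operations and a linear error bound.
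Lemma~\ref{lem:product} is a direct product test with exact agreement, of the kind proved by Dinur and Steurer
\cite{DS}; we include a short proof for arbitrary product measures. Section~\ref{sec:qf} follows the pattern of
proof composition with Hadamard encodings \cite{ALMSS}.

Four published results are used without proof and are stated where they are needed: the linearity test \cite{BLR},
Fagin's theorem \cite{Fagin}, the commutator theorem for matrices of trace zero \cite{AM}, and the PCP theorem with
an efficient verifier \cite{BGHSV,Mie}.

\subsection{The mechanism: certificates with a linear penalty}

We construct two systems, a \emph{check} and a \emph{score}. The intended interpretation always passes the check and
has score $d_n$. An interpretation that fails the check with probability $\eps$ has score at most $d_n+O(\eps)$.
Because this bound is linear in $\eps$, a fixed number of independent copies of the check cancels the gain from
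every deviation, however small. The construction has three stages.
\begin{enumerate}
\item \textbf{Quantifier-free certificates.} With relations and negation allowed, the check forces a structure to
record its own size in binary and to supply proofs that its score is permitted (Proposition~\ref{prop:qf}).
\item \textbf{Equations over rings.} Equations are preserved by products, so they cannot express case distinctions.
We show that a ring passing a suitable equational check is close to a product of structures passing the original
check. The error bound is independent of the number of factors (Proposition~\ref{prop:equational}).
\item \textbf{Removal of the ring hypothesis.} Further equations enforce the ring axioms with a linear error
(Lemma~\ref{lem:ring}).
\end{enumerate}

\subsection{Organisation}

Section~\ref{sec:densities} proves the necessary conditions and defines certificates. Section~\ref{sec:rings} treats
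the stability of rings, which is used twice. Sections~\ref{sec:qf} and~\ref{sec:equations} carry out the first two
stages. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:applications} applies it.

\section{Densities and certificates}
\label{sec:densities}

\subsection{Admissible sequences}

An \emph{instance} is a finite set $\Gamma$ of equations between terms in variables $x_1,\dots,x_v$, where $v\ge1$,
over a finite signature of function symbols. Constants are allowed. We write $\NE$ for nondeterministic time
$2^{O(\ell)}$ on inputs of length $\ell$. Integers are written in binary.

\begin{definition}[Admissible sequence]
\label{def:admissible}
A sequence $d=(d_n)_{n\ge1}$ in $[0,1]$ is \emph{admissible} if the following hold.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $d_1=1$, and $d_{mn}\ge d_md_n$ for all $m,n$.
\item There is $L$ such that $|d_{n+1}-d_n|\le L/n$ for all $n$.
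\item There is an integer $k\ge1$ such that every $n^kd_n$ is an integer and $\{(n,s):s\le n^kd_n\}\in\NE$.
\end{enumerate}
\end{definition}

Condition (A2) will be used in the form
\begin{equation}\label{eq:lip}
  |d_n-d_N|\le L\,|n-N|/\min\{n,N\}.
\end{equation}

\begin{proposition}[Necessary conditions]
\label{prop:necessary}
The density of every instance $\Gamma$ is admissible. Moreover $S_{n+1}(\Gamma)/S_n(\Gamma)=1+O(1/n)$.
\end{proposition}

\begin{proof}
The solutions in a direct product of two interpretations are the pairs of solutions, which gives (A1).
For (A3) take $k=v$, guess the operation tables and count the solutions.

Let $t$ be the number of subterms of $\Gamma$, including all $v$ variables. Extending tables arbitrarily gives
$S_n\le S_{n+1}$. Conversely, delete a random letter from an optimal interpretation of size $n+1$ and redefine the
entries that had this value. A solution survives unless one of its $t$ subterm values is the deleted letter. Thus
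\[
  \Bigl(1-\frac t{n+1}\Bigr)S_{n+1}\le S_n\le S_{n+1}.
\]
This gives the last assertion, and also $-v/n\le\delta_{n+1}-\delta_n\le t/n$.
\end{proof}

\subsection{Checks and scores}

A \emph{test} is a quantifier-free formula with equality. For a finite nonempty structure $A$, let $\pr_A(\varphi)$ be
the probability that the test $\varphi$ holds under a uniformly random assignment. We identify a system of
equations with its conjunction.

\begin{definition}[Certificate]
\label{def:certificate}
A pair of tests $(\chi,\sigma)$ \emph{certifies} $d$ over a class $\mathcal K$ of finite structures if:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{(completeness)} for each $n\ge2$, some $A\in\mathcal K$ of size $n$ has $\pr_A(\chi)=1$ and
$\pr_A(\sigma)=d_n$;
\item \emph{(soundness)} there is $C$ such that $\pr_A(\sigma)\le d_{|A|}+C\pr_A(\neg\chi)$ for all $A\in\mathcal K$.
\end{enumerate}
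\end{definition}

Throughout, $\eps$ denotes a failure probability. Constants in $O(\cdot)$ may depend on the tests and on $d$, but
never on the structure. Soundness is trivial when $\eps$ exceeds a positive constant, so in proving it we always
assume that $\eps$ is sufficiently small.

\begin{lemma}[Exact penalty]
\label{lem:penalty}
Suppose that $d_1=1$ and that two systems of equations $(\chi,\sigma)$ certify $d$ over all finite structures.
Then for every $\eta>0$ some instance $\Gamma$ satisfies $d_n\le\delta_n(\Gamma)\le\max\{d_n,\eta\}$ for all $n$.
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of $\sigma$ and $M\ge C/\eta$ copies of $\chi$, on disjoint sets of variables but with shared
function symbols. Completeness gives the lower bound for $n\ge2$, and $\delta_1(\Gamma)=1$.
Put $D=\max\{d_n,\eta\}$. If $|A|=n$ and $\pr_A(\neg\chi)=\eps$, then
\[
  \pr_A(\Gamma)\le(D+C\eps)(1-\eps)^M\le D(1+M\eps)(1-\eps)^M\le D.\qedhere
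\]
\end{proof}

\section{Stability of rings}
\label{sec:rings}

\subsection{Multi-additive maps}

The distance $\dist(f,g)$ between two maps is the fraction of inputs on which they differ. The linearity test
\cite{BLR} states that if a map $f$ between finite abelian groups violates $f(x+y)=f(x)+f(y)$ with probability
$\eps$, then $f$ is within distance $O(\eps)$ of a homomorphism, with an absolute constant. We record the standard
extension to several arguments.

\begin{lemma}[Testing multi-additivity]
\label{lem:multi}
Let $G,H$ be finite abelian groups, let $r\ge1$, and let $g:G^r\to H$ be additive in each argument.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $g\ne0$, then $g$ is nonzero on at least a fraction $2^{-r}$ of $G^r$.
\item For $y,w\in G^r$ we have $g(y)=\sum_{I\subseteq[r]}(-1)^{r-|I|}g(w+y^I)$, where $y^I$ agrees with $y$ on $I$ and
is zero elsewhere.
\item If $f:G^r\to H$ violates additivity in each argument with probability at most $\eps$, then $f$ is within
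distance $O_r(\eps)$ of a multi-additive map.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by induction, since a proper subgroup has index at least $2$. For (b), take a difference in each
argument. For (c), induct on $r$, and let $F(x)$ be a multi-additive map on $G^{r-1}$ nearest to $f(x,\cdot)$.
The inductive bound is linear, so the mean distance between $F(x)$ and $f(x,\cdot)$ is $O(\eps)$. Hence the mean
distance between $F(x+x')$ and $F(x)+F(x')$ is $O(\eps)$, and by (a) they are unequal with probability $O(\eps)$.
Apply the linearity test to $F$, which takes values in the group of multi-additive maps.
\end{proof}

\subsection{Rings with additional operations}

A \emph{ring structure} is a finite structure in which the symbols $+,-,\cdot,1$ define a commutative ring with
identity. Its other symbols are unrestricted. We abbreviate $1-1$ to $0$ and $1+1$ to $2$.

Testing the ring axioms on random elements is not enough for our purposes, because an additional operation could
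send all its inputs to the few places where the ring tables are wrong. We therefore also test the values of the
terms that will be used.

\begin{lemma}[Ring transfer]
\label{lem:ring}
Let $\varphi_1,\dots,\varphi_p$ be tests in a signature containing the ring symbols. There is a finite system of
equations $\rho$, valid in all ring structures, with the following property. For every finite structure $X$ with
$\pr_X(\neg\rho)\le\eps$ there is a ring structure $R$ such that
\[
  |R|=(1+O(\eps))|X|\qquad\text{and}\qquad\pr_R(\varphi_i)=\pr_X(\varphi_i)+O(\eps)\quad(1\le i\le p).
\]
\end{lemma}

\begin{proof}
Begin with the axioms
\begin{gather}
  x+y=y+x,\qquad x(y+z)=xy+xz,\qquad(x+y)z=xz+yz,\label{eq:ax1}\\
  xy=yx,\qquad(xy)z=x(yz),\qquad 1x=x.\label{eq:ax2}
\end{gather}
Let $\mathcal T$ be the set of subterms of these axioms and of the $\varphi_i$. With new variables $u,u'$, add for
each product $st\in\mathcal T$ the equation
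\begin{equation}\label{eq:mult}
  \bigl(st+(s+u)u'\bigr)+u(t+u')=(s+u)(t+u')+uu'.
\end{equation}
Let $\mathcal T'$ consist of $\mathcal T$ and the subterms of these equations. With new variables $w,w'$, add
\begin{equation}\label{eq:good}
  (t+w)-t=w,\qquad(t+w)-w=t,\qquad(t+w)+w'=t+(w+w')
\end{equation}
for each $t\in\mathcal T'$. Finally, for each sum $s+t$ and each difference $s-t$ in $\mathcal T'$ add, respectively,
\begin{equation}\label{eq:add}
  (s+t)+w=s+(t+w),\qquad s+w=(s-t)+(t+w).
\end{equation}
These equations form $\rho$, and they hold in every ring structure. Let $X$ be as in the statement. We may assume
that $\eps$ is small compared with $\theta:=10^{-3}$, since otherwise any ring structure of size $|X|$ will do.

\step{Step 1: a group of approximate translations.}
For a permutation $\pi$ of $X$ put
\[
  \Delta(\pi):=\pr[\pi(x+y)\ne\pi(x)+y].
\]
Then $\Delta(\pi^{-1})=\Delta(\pi)$ and $\Delta(\pi\pi')\le\Delta(\pi)+\Delta(\pi')$. By the first equation of
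\eqref{eq:good} with $t=x$, the map $(x,y)\mapsto(x,x+y)$ is injective outside a fraction $\eps$ of $X^2$. So the law
of $(x,x+y)$ is within $\eps$ of uniform in total variation. If $\pi$ and $\pi'$ agree at $x$ but not at $x+y$, one of
them violates the relation defining $\Delta$. Hence $h=\dist(\pi,\pi')$ satisfies
\[
  h(1-h)\le\Delta(\pi)+\Delta(\pi')+\eps .
\]
On $P:=\{\pi:\Delta(\pi)\le\theta\}$, every distance is therefore at most $6\theta$ or at least $1-6\theta$.
Being at distance less than $1/2$ is thus an equivalence relation on $P$. Let $G$ be its set of classes.

For $a\in X$ let $e(a)$ be the sum of the failure probabilities of the three equations \eqref{eq:good} with $a$ in
place of $t$. The mean of $e(a)$ is at most $3\eps$. The map $w\mapsto a+w$ is within $e(a)$ of a permutation $\pi_a$,
and $\Delta(\pi_a)\le3e(a)+\eps$.

Call $\pi$ \emph{fine} if $\Delta(\pi)\le74\eps$. Every class contains a fine permutation. Indeed, for $\pi\in P$,
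Markov's inequality gives an $x$ with
\[
  \pr_y[\pi(x+y)\ne\pi(x)+y]\le4\theta,\qquad e(x)\le12\eps,\qquad e(\pi(x))\le12\eps .
\]
Then $\pi$ is within $4\theta+24\eps$ of the fine permutation $\pi_{\pi(x)}\pi_x^{-1}$.
Products of at most three fine permutations lie in $P$, and $\dist$ is invariant under composition with a permutation
on either side. So composition of fine representatives makes $G$ a group. As $1/3+12\theta<1/2$, all
$\pi,\pi',\pi''\in P$ satisfy
\begin{equation}\label{eq:classes}
  \dist(\pi'',\pi\pi')\le1/3\quad\Longrightarrow\quad[\pi'']=[\pi][\pi'].
\end{equation}

\step{Step 2: comparing $X$ with $G$.}
The set $X_0:=\{a:e(a)\le\theta/4\}$ has density $1-O(\eps)$. Put $\iota(a):=[\pi_a]$ for $a\in X_0$, and extend $\iota$
arbitrarily to $X$. If $a,b\in X_0$ and $\iota(a)=\iota(b)$, then some $w$ satisfies $a+w=b+w$, $(a+w)-w=a$ and
$(b+w)-w=b$. So $\iota$ is injective on $X_0$.

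Let $Y=\iota(X_0)$, and let $g\in G$ have fine representative $\pi$. By Markov's inequality and \eqref{eq:classes},
all but a fraction $O(\eps)$ of the $x\in X$ satisfy $x,\pi(x)\in X_0$ and $\iota(\pi(x))=g\,\iota(x)$. Thus
$|gY\cap Y|\ge(1-O(\eps))|X|$ for every $g$. The mean of the left side is $|Y|^2/|G|$. It follows that
$|G|=(1+O(\eps))|X|$, and that $\iota$ sends the uniform law on $X$ to within $O(\eps)$ of the uniform law on $G$.

\step{Step 3: the ring operations.}
If $a,b,c\in X_0$ and $c+w=a+(b+w)$ for at least three quarters of all $w$, then $\iota(c)=\iota(a)\iota(b)$ by
\eqref{eq:classes}. Apply Markov's inequality to \eqref{eq:good} and \eqref{eq:add}. With probability $1-O(\eps)$,
every term of $\mathcal T'$ takes its value in $X_0$, and $\iota$ respects every sum and difference in $\mathcal T'$.
By \eqref{eq:ax1}, all but a fraction $O(\eps)$ of the pairs in $G$ commute. In a non-abelian group at least a quarter
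of the pairs do not, so $G$ is abelian. We now write it additively.

Define $\mu(\iota(a),\iota(b)):=\iota(ab)$ for $a,b\in X_0$, and extend $\mu$ arbitrarily to $G^2$. By the distributive
laws and Lemma~\ref{lem:multi}(c), $\mu$ is within $O(\eps)$ of a bi-additive map $*$. Each of the four products
displayed in \eqref{eq:mult} other than $st$ has a pair of arguments whose image is within $O(\eps)$ of uniform on
$G^2$. So $\mu$ agrees with $*$ at all four with probability $1-O(\eps)$. Expanding \eqref{eq:mult} then gives
$\iota(st)=\iota(s)*\iota(t)$.

\step{Step 4: the remaining symbols.}
Transport all other symbols, including $1$, along $\iota|_{X_0}$, and complete their tables arbitrarily. This gives a
structure $R$ on $G$. With probability $1-O(\eps)$, all terms in $\mathcal T$ take values in $X_0$ and $\iota$ commutes
with their evaluation. Every test built from these terms therefore has the same probability in $X$ and in $R$, up to
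$O(\eps)$. This applies to the $\varphi_i$ and to \eqref{eq:ax2}. In each equation of \eqref{eq:ax2} the difference of
the two sides is multi-additive, so it vanishes identically by Lemma~\ref{lem:multi}(a). Hence $R$ is a ring
structure.
\end{proof}

\section{Quantifier-free certificates}
\label{sec:qf}

\subsection{Verifying computations in a Boolean ring}

Let $B=\F_2^\Omega$ with pointwise operations, where $|\Omega|=m\ge1$. A linear order on $\Omega$ identifies the
elements of $B$ with strings of length $m$. A test has no direct access to the bits of these strings. We show that it
can nevertheless verify any property in $\NE$, using three published results.
\begin{itemize}
\item Over any field, a square matrix of trace zero has the form $XY-YX$ \cite{AM}.
\item An isomorphism-closed class of finite relational structures in $\NP$ is defined by an existential second-order
sentence \cite{Fagin}. By Skolem normal form, the sentence can be taken to be
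$\exists\bar R\,\forall\bar\omega\,\exists\bar\omega'\,\beta$, with $\beta$ relational and quantifier-free.
\item Every language in $\NE$ has a verifier that, on inputs of length $\ell$, uses $O(\ell)$ random bits, runs in time
$\ell^{O(1)}$, and reads $O(1)$ bits of a proof of length $2^{O(\ell)}$. Each member has a proof that is always accepted.
For a non-member, every proof is accepted with probability at most $1/2$. This is the case $T=2^{O(\ell)}$ of the
efficient PCP theorems for nondeterministic time $T$ \cite{BGHSV,Mie}.
\end{itemize}

\begin{lemma}[Verification]
\label{lem:verify}
Let $Q\in\NE$ be a set of $t$-tuples of strings, the strings in each tuple having equal length. There is a test
$\psi_Q(\bar z,\bar w)$ in the ring symbols, a binary relation symbol $\ord$ and symbols private to $Q$, such that the
following hold on every $B=\F_2^\Omega$ with $\Omega\ne\emptyset$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
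\item Fix a linear order on $\Omega$, and let $\ord(x,y)$ have truth value
$\sum_{\omega<\omega'}x(\omega)y(\omega')\in\F_2$. The private symbols can then be interpreted so that
$\psi_Q(\bar z,\bar w)$ holds for all $\bar z\in Q$ and all $\bar w$.
\item Every interpretation of $\ord$ determines a linear order on $\Omega$, independent of $Q$, for which
$\pr_{\bar w}[\psi_Q(\bar z,\bar w)]\le3/4$ for all $\bar z\notin Q$ and all interpretations of the private symbols.
\end{enumerate}
\end{lemma}

\begin{proof}
By a \emph{protocol} we mean a program with input $\bar z\in B^t$ whose number of steps is bounded independently
of $m$. It may draw uniform elements of $B$, apply ring operations, compare elements, branch, and look up entries of
tables $B^r\to B$ or $B^r\to\F_2$ supplied by a prover. A table may depend on the input and on the elements drawn before
it is supplied. The case $r=0$ allows single elements and bits. The table $\ord$ is fixed in advance, independently of
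the input.

Acceptance by a protocol is expressed by a test. Give each supplied table a function or relation symbol, with the input
and the earlier random elements as extra arguments, and take the disjunction over the accepting branches.
Interpretations of these symbols are exactly the strategies of the prover.

Call a quantity \emph{available} if, for each $\gamma>0$, some protocol always outputs it when the prover is honest, and
outputs a wrong value with probability at most $\gamma$ against any prover. Rejection does not count as a wrong value.
The quantity may depend on the elements and tables obtained so far. By the union bound, a protocol may use boundedly many
available quantities as if they were exact, at an arbitrarily small cost in error.

\step{Step 1: multilinear tables.}
For a table $f$, let $f^\circ$ be a nearest multilinear map, with ties broken by a fixed rule. If the honest table is
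multilinear, then $f^\circ(y)$ is available at every $y\in B^r$. To see this, first repeat the additivity tests. By
Lemma~\ref{lem:multi}(c), boundedly many repetitions reject with probability at least $1-\gamma$ if
$\dist(f,f^\circ)>2^{-r}\gamma$. Then evaluate the sum in Lemma~\ref{lem:multi}(b) on $f$, with $w$ random. If
$\dist(f,f^\circ)\le2^{-r}\gamma$, the result is $f^\circ(y)$ with probability at least $1-\gamma$.

We may therefore treat such tables as exactly multilinear. By Lemma~\ref{lem:multi}(a), we can also check that two
available multilinear maps are equal, with arbitrarily small error, by comparing them at random points.

\step{Step 2: traces.}
If a linear map $M:B\to B$ is available, then so is $\Tr M$. The prover first announces the value. To justify the value
$0$, it supplies linear maps $X,Y$, and we check that $M=XY-YX$. To justify the value $1$, we draw $y\in B$. Let $D_y$ be
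multiplication by $y$. The prover must choose one of $D_y$ and $D_y+M$ and justify that its trace is $0$. This is always
possible if $\Tr M=1$. If $\Tr M=0$, both traces are $1$ with probability $1/2$, since $\Tr D_y=\sum_\omega y(\omega)$.
Repetition reduces the error. In particular, the inner product $(x\mid y):=\Tr D_{xy}$ is available.

\step{Step 3: relations on $\Omega$.}
Call $R:\Omega^r\to\F_2$ available if its multilinear form
\[
  \widehat R(y_1,\dots,y_r):=\sum_{\bar\omega\in\Omega^r}R(\bar\omega)\,y_1(\omega_1)\cdots y_r(\omega_r)
\]
is available. Every multilinear form is $\widehat R$ for a unique $R$, so the prover can supply relations. Let $<$ be the
relation whose form is $\ord^\circ$. The inner product makes equality on $\Omega$ available. It also makes each element
of $B$ at hand, including $1$, available as a unary relation.

Available relations are closed under sums, tensor products and permutations of arguments. They are closed under
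summation over an argument, by substituting $y_j=1$. They are also closed under identification of two arguments.
For this, let $R'(\omega,\bar\omega)=R(\omega,\omega,\bar\omega)$. To evaluate $\widehat{R'}(y,\bar y)$, ask for a linear
map $M$ and check that the bilinear forms $(x\mid Mx')$ and $\widehat R(x,x',\bar y)$ in $x,x'$ are equal. If they are,
then $\widehat{R'}(y,\bar y)=\Tr(MD_y)$.

These operations give dummy arguments and pointwise products. Hence every relation defined from available relations by a
quantifier-free formula is available.

\step{Step 4: polynomial time.}
Let $P$ be a polynomial-time property of tuples of strings. The statement that $<$ is a linear order and that
$P(\bar z)$ holds in this order is expressed on $(\Omega,<,\bar z)$ by a sentence
$\exists\bar R\,\forall\bar\omega\,\exists\bar\omega'\,\beta$. Ask for $\bar R$ and a further relation $W$, and check the
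equality of available relations
\[
  \sum_{\bar\omega'}W(\bar\omega,\bar\omega')\,\beta(\bar\omega,\bar\omega')=1\qquad\text{for all }\bar\omega .
\]
This equality implies the sentence. Conversely, if the sentence holds, $W$ can mark exactly one witness for each
$\bar\omega$. So $P$ can be verified with arbitrarily small error. When $<$ is a linear order, every polynomial-time
function with values in a fixed power of $B$ or of $\F_2$ is therefore available: the prover supplies the value, and we
verify it.

\step{Step 5: exponential time.}
First verify by Step~4 that $<$ is a linear order. Then simulate the PCP verifier for $Q$. Its proof is a table
$B^{O(1)}\to\F_2$, supplied before its random bits are drawn. These bits form a bounded tuple of elements of $B$.
Its query addresses and its decision are available by Step~4. Choosing the total simulation error to be at most $1/4$
gives (a), and gives (b) when $<$ is a linear order. If $<$ is not a linear order, the first check rejects every input
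with probability at least $3/4$, and any fixed order serves in (b).
\end{proof}

\subsection{Structures that record their size}

\begin{proposition}[Quantifier-free certificates]
\label{prop:qf}
Every sequence in $[0,1]$ satisfying \textup{(A2)} and \textup{(A3)} is certified over all finite structures by a pair
of tests.
\end{proposition}

\begin{proof}
Read strings of length $m$ as integers in $[0,2^m)$. Let $Q_<$ and $Q_\ge$ be the sets of pairs $(c,z)$ with $z<c$ and
$z\ge c$, respectively. Write $N=2^m+c$. For $b\in\{0,1\}^k$, let $Q_b$ consist of the tuples $(c,z_1,\dots,z_k)$ for which
the numbers $a_j=b_j2^m+z_j$ satisfy
\[
  a_1,\dots,a_k<N\qquad\text{and}\qquad1+\sum_{j=1}^ka_jN^{j-1}\le N^kd_N .
\]
These sets are in $\NE$ by (A3). For fixed $m$ and $c$, exactly $N^kd_N$ pairs $(b,\bar z)$ satisfy $(c,\bar z)\in Q_b$.

\step{Step 1: the Boolean part.}
Introduce a constant $c$, a unary relation $U$ and $k$-ary relations $T_b$. Let $\chi_0$ be the conjunction of $xx=x$,
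$1\ne0$, and the implications
\[
  U(z)\to\psi_{Q_<}(c,z,\bar w),\qquad
  \neg U(z)\to\psi_{Q_\ge}(c,z,\bar w),\qquad
  T_b(\bar z)\to\psi_{Q_b}(c,\bar z,\bar w).
\]
Let $\rho$ be given by Lemma~\ref{lem:ring} for the tests $\chi_0$, $U(z)$ and $T_b(\bar z)$.

Suppose that $X$ fails $\chi_0\wedge\rho$ with small probability $O(\eps)$, and let $R$ be the resulting ring structure.
It is nonzero, and more than two thirds of its elements are idempotent. A finite commutative ring is a product of local
rings, each with two idempotents, so $R\cong\F_2^m$ with $m\ge1$. Use the order from Lemma~\ref{lem:verify}(b), and put
$N=2^m+c^R$. By that lemma, $U^R$ differs from $\{z:z<c^R\}$ in a fraction $O(\eps)$ of $R$. Likewise, the tuples
$\bar z\in T_b^R$ with $(c^R,\bar z)\notin Q_b$ form a fraction $O(\eps)$ of $R^k$. Transferring back to $X$ gives
\begin{equation}\label{eq:counts}
  |X|+|U^X|=N+O(\eps|X|),\qquad\sum_b|T_b^X|\le N^kd_N+O(\eps|X|^k).
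\end{equation}

\step{Step 2: arbitrary sizes.}
Add a unary relation $V$, a constant $o$ and unary functions $p,q$. In a structure $A$ with $o\in V$, restrict the symbols
of Step~1 to $V$, replacing any function value outside $V$ by $o$. Call the resulting structure $X$.
Let $\chi$ be the conjunction of $V(o)$, the implications
\begin{gather*}
  V(x)\to p(x)=x,\qquad
  \neg V(x)\to\bigl[V(p(x))\wedge U(p(x))\wedge q(p(x))=x\bigr],\\
  \bigl[V(x)\wedge U(x)\bigr]\to\bigl[\neg V(q(x))\wedge p(q(x))=x\bigr],
\end{gather*}
and the statement that $\chi_0\wedge\rho$ holds in $X$ whenever all its variables lie in $V$. This last statement is
quantifier-free, by a case distinction at each subterm. Let $\sigma(x_1,\dots,x_k)$ state that
$T_b(p(x_1),\dots,p(x_k))$ holds, where $b_j=0$ if $V(x_j)$ and $b_j=1$ otherwise.

\step{Step 3: completeness.}
Let $A=\{0,\dots,n-1\}$ with $2^m\le n<2^{m+1}$ and $m\ge1$. Take $V=[0,2^m)$ as a Boolean ring, and put $o=0$,
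$c=n-2^m$ and $U=[0,c)$. Put $p(x)=x\bmod2^m$, and $q(z)=z+2^m$ for $z\in U$. Let $T_b=\{\bar z:(c,\bar z)\in Q_b\}$, and
interpret the remaining symbols by Lemma~\ref{lem:verify}(a). Then $\chi$ always holds and $\sigma$ has $n^kd_n$
solutions.

\step{Step 4: soundness.}
Let $|A|=n$ and $\pr_A(\neg\chi)=\eps$. Since $\eps<1$, we have $o\in V$. Apart from at most $\eps n$ elements, $p$ injects
$A\setminus V$ into $U\cap V$, and $q$ injects $U\cap V$ into $A\setminus V$. Thus $n=|X|+|U^X|+O(\eps n)$ and
$|X|\ge n/3$. So $X$ fails $\chi_0\wedge\rho$ with probability $O(\eps)$, and \eqref{eq:counts} gives $N=n+O(\eps n)$.

Outside at most $\eps n$ elements, an element $x$ is determined by $p(x)\in V$ and the truth value of $V(x)$. Hence $\sigma$
has at most $\sum_b|T_b^X|+k\eps n^k$ solutions. By \eqref{eq:counts} and \eqref{eq:lip},
\[
  \pr_A(\sigma)\le d_N+O(\eps)\le d_n+O(\eps).\qedhere
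\]
\end{proof}

\section{From formulas to equations}
\label{sec:equations}

\subsection{A direct product test}

A map $g:\prod_iX_i\to\prod_iY_i$ is \emph{coordinatewise} if $g(x)_i=g_i(x_i)$ for some maps $g_i$. We need agreement
with such a map in all coordinates at once, with a bound independent of their number.

\begin{lemma}[Exact agreement]
\label{lem:product}
Let $f:\prod_{i=1}^rX_i\to\prod_{i=1}^rY_i$ be a map of finite sets, and let $x$ have a product law $\nu$. Suppose that for
every $I\subseteq[r]$,
\[
  \pr[f(x)_I\ne f(y)_I]\le\eps,
\]
where $y$ is obtained from $x$ by resampling the coordinates outside $I$. Then some coordinatewise map $g$ satisfies
$\pr[f(x)\ne g(x)]\le24\eps$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ has full support. Let $g_i(u)$ be a most likely value of $f(x)_i$ given $x_i=u$. Any other value
has conditional probability at most $1/2$. Put $Z=\{z:f(z)\ne g(z)\}$ and $q=\nu(Z)$. For $z\in Z$, let $i(z)$ be the first
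coordinate of disagreement. Let $\tau$ be the law of the triple $(I,x,y)$ in the statement when $I$ is uniformly random.

Draw $z\sim\nu$ and a uniform set $I$, and stop if $z\notin Z$. Otherwise put $i=i(z)$, $J=I\cup\{i\}$ and
$K=I^c\cup\{i\}$. Obtain $x$ from $z$ by resampling outside $J$, and $y$ from $x$ by resampling outside $K$. Given $z$, all
coordinates of $y$ except $y_i=z_i$ are fresh samples. So with probability at least $q/2$ the experiment continues and
$f(y)_i\ne f(z)_i$. In that event $f(z)_J\ne f(x)_J$ or $f(x)_K\ne f(y)_K$.

On the event $z\in Z$, the triple $(J,z,x)$ has density at most $2$ with respect to $\tau$. The first alternative therefore
has probability at most $2\eps$. On the same event, $(K,x,y)$ has density $2h(K,x)$ with respect to $\tau$, where
\[
  h(K,x):=\sum_{i\in K}\pr_{z\sim\nu}\bigl[z\in Z,\ i(z)=i\ \big|\ z\text{ agrees with }x\text{ on }K^c\cup\{i\}\bigr].
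\]
In particular $\E_\tau[2h]=q$. Under $\tau$, condition on $K$ and $x_{K^c}$. The summands of $h$ are then independent and lie
in $[0,1]$, and their means have a sum $H\le1$. Hence the conditional mean of $h^2$ is at most $H+H^2\le2H$, and so
$\E_\tau[h^2]\le q$. By Cauchy--Schwarz, the second alternative has probability at most $2\sqrt{q\eps}$. Thus
$q/2\le2\eps+2\sqrt{q\eps}$, which gives $q\le(2+2\sqrt2)^2\eps\le24\eps$.
\end{proof}

\subsection{Eliminating relations and negation}

\begin{proposition}[Equational certificates over rings]
\label{prop:equational}
Suppose that $d$ satisfies \textup{(A1)} and is certified over all finite structures by tests $(\chi,\sigma)$. Then $d$ is
certified over ring structures by two systems of equations $(\chi',\sigma')$.
\end{proposition}

\begin{proof}
Rename the symbols of $\chi$ and $\sigma$ so that the ring symbols are new. Write both tests in variables $\bar x$, using
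only $\neg$ and $\wedge$. Turn each relation symbol into a function symbol, and add a binary function symbol $\eq$.
The original function symbols, the converted relation symbols and $\eq$ will be called \emph{basic}. Translate formulas
into terms by
\[
  [P(\bar t)]=P(\bar t),\qquad[s=t]=\eq(s,t),\qquad[\neg\varphi]=1-[\varphi],\qquad
  [\varphi\wedge\psi]=[\varphi][\psi].
\]
Let $\sigma'$ be the equation $[\sigma]=1$. Let $\Sigma$ consist of $[\chi]=1$ and, for each atomic subformula $s=t$ of
$\chi$ or $\sigma$, the equations
\begin{equation}\label{eq:eq}
  \eq(s,t)\,(s-t)=0,\qquad\eq(s,s)=1 .
\end{equation}

Write $\sel a y{y'}:=ay+(1-a)y'$, applied entrywise to tuples. Add a unary symbol $\kappa$, which will act as a coin. With
new variables $w_1,\dots,w_{p-1}$ put
\[
  \mix(u^1,\dots,u^p):=
  \bigl\langle\kappa(w_1);\,u^1,\,\bigl\langle\kappa(w_2);\,u^2,\,\cdots
  \sel{\kappa(w_{p-1})}{u^{p-1}}{u^p}\cdots\bigr\rangle\bigr\rangle ,
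\]
where $\mix(u^1)=u^1$. For each basic symbol $f$ of positive arity occurring in $\Sigma$ or $\sigma'$, list all the argument
tuples $\bar t^1,\dots,\bar t^p$ at which it occurs there, and put $m_f:=\mix(\bar t^1,\dots,\bar t^p)$. Let $\mathcal F$ be the
finite family of maps given by $\kappa(w)$, the tuples of terms $m_f$, and the terms $f(m_f)$. We regard $m_f$ and $f(m_f)$ as
maps of $(\bar x,w_1,\dots,w_{p-1})$.

The system $\chi'$ consists of $\Sigma$ and the equations
\begin{gather}
  \prod_{j=0}^2\kappa(w+j)=0,\qquad\prod_{j=0}^2\bigl(1-\kappa(w+j)\bigr)=0,\label{eq:coin}\\
  f(m_f)=\mix\bigl(f(\bar t^1),\dots,f(\bar t^p)\bigr),\label{eq:mix}\\
  aa=a,\qquad F\bigl(\sel a y{y'}\bigr)=\sel a{F(y)}{F(y')}.\label{eq:split}
\end{gather}
In \eqref{eq:split}, $F$ ranges over $\mathcal F$, and $y,y'$ are new tuples of variables. The term $a$ ranges over $\kappa(w)$
and the terms $[\xi]$, for $\xi$ an atomic subformula of $\chi$ or $\sigma$.

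For completeness, identify a structure of size $n\ge2$ witnessing the completeness of $(\chi,\sigma)$ with
$\mathbb Z/n\mathbb Z$. Interpret relations and $\eq$ by characteristic functions. Let $\kappa(w)$ be the parity of the least
nonnegative residue of $w$. No three consecutive values of $\kappa$ agree, so \eqref{eq:coin} holds. Equations \eqref{eq:mix}
and \eqref{eq:split} hold because every selector is $0$ or $1$. Finally, each $[\varphi]$ is the truth value of $\varphi$.

For soundness, let $R$ be a ring structure of size $n$ with $\pr_R(\neg\chi')=\eps$. Since $d_1=1$, we may assume $n\ge2$.

\step{Step 1: the cost of an idempotent.}
The idempotents of $R$ form a Boolean algebra, with join $\vee$ and symmetric difference $\oplus$. Each idempotent $a$ splits
$R$ as $aR\times(1-a)R$. Call $(y,y')$ an \emph{$a$-pair} if $y$ is uniform and $y'$ is obtained by keeping $ay$ and resampling
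$(1-a)y$. Define
\[
  \lambda(a):=\sum_{F\in\mathcal F}\pr_{a\text{-pair}}\bigl[aF(y)\ne aF(y')\bigr],\qquad
  \ell(a):=\lambda(a)+\lambda(1-a).
\]
For a fixed idempotent $a$, the second equation of \eqref{eq:split} fails with probability at most $\ell(a)$. Conversely,
$\ell(a)$ is at most twice the sum of these failure probabilities over $F\in\mathcal F$.

Given an $ab$-pair $(y,y')$, let $y''$ agree with $y$ on $a$, agree with $y'$ on $b$, and be fresh elsewhere. Then $(y,y'')$ is
an $a$-pair and $(y'',y')$ is a $b$-pair, so $\lambda(ab)\le\lambda(a)+\lambda(b)$. Given an $(a\vee b)$-pair, a tuple that agrees
with both members on $a$ and is fresh elsewhere forms an $a$-pair with each. The same holds for $b$, so
$\lambda(a\vee b)\le2\lambda(a)+2\lambda(b)$. Consequently
\begin{equation}\label{eq:cost}
  \ell(1)=0,\qquad\ell(1-a)=\ell(a),\qquad\ell(ab)\le2\ell(a)+2\ell(b).
\end{equation}

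\step{Step 2: a product decomposition.}
We claim that every idempotent $a$ with $\ell(a)\le1/25$ has $\ell(a)=O(\eps)$. By \eqref{eq:split} and Markov's inequality,
$\kappa(w)$ is an idempotent of cost $O(\eps)$ with probability at least $9/10$. For independent uniform $w,w'$ consider
\[
  u=\kappa(w'),\qquad u_j=\kappa(w+j),\qquad z_j=\kappa\bigl(\sel a{w+j}{w'}\bigr)\qquad(j=0,1,2).
\]
Each of these seven elements has the law of $\kappa(w)$. Since $7/10+3/25+\eps<1$, we can choose $w,w'$ so that all seven are
idempotents of cost $O(\eps)$, that $z_j=\sel a{u_j}u$ for each $j$, and that \eqref{eq:coin} holds. Then
$z_j\oplus u=a(u_j\oplus u)$, and \eqref{eq:coin} gives $\bigvee_j(u_j\oplus u)=1$. Therefore
\[
  a=(z_0\oplus u)\vee(z_1\oplus u)\vee(z_2\oplus u),
\]
and the claim follows from \eqref{eq:cost}.

By the claim and \eqref{eq:cost}, the set $\mathcal C:=\{a:\ell(a)\le1/100\}$ is a Boolean subalgebra, and \emph{all} its members
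have cost $O(\eps)$. Its atoms give a ring decomposition
\[
  R=R_1\times\dots\times R_r,\qquad n_i:=|R_i|\ge2,
\]
in which $\mathcal C$ consists of the elements whose coordinates are all $0$ or $1$. By \eqref{eq:split} and Markov's inequality,
$\kappa(w)$ and all the $[\xi]$ lie in $\mathcal C$ with probability $1-O(\eps)$. Together with \eqref{eq:coin}, this shows that for
every $i$ and each $b\in\{0,1\}$,
\begin{equation}\label{eq:bias}
  \pr[\kappa(w)_i=b]\ge\tfrac13-O(\eps)\ge\tfrac14 .
\end{equation}

\step{Step 3: the basic symbols act coordinatewise.}
Fix a basic symbol $f$ for which $m_f$ is defined. Subsets of $[r]$ correspond to members of $\mathcal C$, so
Lemma~\ref{lem:product} shows that $m_f$ is within $O(\eps)$ of a coordinatewise map $m_f^\circ$. The image $\nu$ of the uniform law
under $m_f^\circ$ is a product law. For $a\in\mathcal C$, the map $m_f^\circ$ sends an $a$-pair to a sample from $\nu$ and its
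resampling outside $a$. Since $f(m_f)\in\mathcal F$, the map $f$ satisfies the hypothesis of Lemma~\ref{lem:product} for $\nu$, with
error $O(\eps)$. Thus there is a coordinatewise map $f^\circ=(f_i)_i$ such that
\begin{equation}\label{eq:decoded}
  f(m_f)=f^\circ(m_f)
\end{equation}
with probability $1-O(\eps)$.

Suppose that, for some value of $\bar x$, the elements $f(\bar t^j)$ and $f^\circ(\bar t^j)$ differ in coordinate $i$. By
\eqref{eq:bias}, with probability at least $4^{-p}$ the coins in $\mix$ select the $j$th entry in coordinate $i$. In that event
\eqref{eq:mix} or \eqref{eq:decoded} fails. Hence $f(\bar t^j)=f^\circ(\bar t^j)$ with probability $1-O(\eps)$, for each $j$.

Constants are coordinatewise already. By induction on terms, with probability $1-O(\eps)$ all subterms of $\Sigma$ and $\sigma'$ have
the same values in $R$ as in the direct product of the ring structures $(R_i,(f_i)_f)$.

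\step{Step 4: the factors.}
Make $R_i$ into a structure $A_i$ for the original signature, using the functions $f_i$ and the relations $\{P_i=1\}$. Let $E_i$ be
the event that, in the $i$th factor, $\Sigma$ holds and every $[\xi]$ is $0$ or $1$. On $E_i$, each $[\xi]$ is the truth value of
$\xi$ in $A_i$; for equalities this follows from \eqref{eq:eq}. So on $E_i$ the test $\chi$ holds in $A_i$, and $[\sigma]$ is the truth
value of $\sigma$.

The events $E_i$ depend on different coordinates of $\bar x$, so they are independent. They hold simultaneously with probability
$1-O(\eps)$. Writing $\eps_i=1-\pr(E_i)$, we get
\[
  \sum_i\eps_i\le-\log\prod_i(1-\eps_i)=O(\eps).
\]
The soundness of $(\chi,\sigma)$ gives $\pr_{A_i}(\sigma)\le\min\{1,d_{n_i}+C\eps_i\}$. Therefore
\[
  \pr_R(\sigma')\le\prod_i\pr_{A_i}(\sigma)+O(\eps)
  \le\prod_id_{n_i}+C\sum_i\eps_i+O(\eps)\le d_n+O(\eps),
\]
where the last inequality uses (A1).
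\end{proof}

\section{The graded spectrum theorem}
\label{sec:main}

\begin{theorem}[Graded spectrum theorem]
\label{thm:main}
The density of every instance is admissible. Conversely, for every admissible sequence $d$ and every $\eta>0$ there is an instance
$\Gamma$ such that
\[
  d_n\le\delta_n(\Gamma)\le\max\{d_n,\eta\}\qquad\text{for all }n\ge1 .
\]
In particular, a sequence in $[0,1]$ that is bounded away from zero is the density of an instance if and only if it is admissible.
\end{theorem}

\begin{proof}
The first assertion is Proposition~\ref{prop:necessary}. Let $d$ be admissible. By Propositions~\ref{prop:qf}
and~\ref{prop:equational}, two systems of equations $(\chi',\sigma')$ certify $d$ over ring structures. Let $\rho$ be given by
Lemma~\ref{lem:ring} for these two tests. We claim that $(\chi'\wedge\rho,\sigma')$ certifies $d$ over all finite structures.

Completeness holds because $\rho$ is valid in ring structures. Suppose that $X$ fails $\chi'\wedge\rho$ with probability $\eps$. The
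ring structure $R$ from Lemma~\ref{lem:ring} fails $\chi'$ with probability $O(\eps)$. Using \eqref{eq:lip},
\[
  \pr_X(\sigma')\le\pr_R(\sigma')+O(\eps)\le d_{|R|}+O(\eps)\le d_{|X|}+O(\eps).
\]
Lemma~\ref{lem:penalty} now gives $\Gamma$. For the last assertion take $\eta=\inf_nd_n$.
\end{proof}

Adding an unused variable multiplies $S_n(\Gamma)$ by $n$. It is therefore natural to classify code sizes up to a power of $n$.

\begin{corollary}[Code sizes of integer polynomial order]
\label{cor:sizes}
Let $F$ map the positive integers to the positive integers, with $F(n)=\Theta(n^k)$ for an integer $k\ge1$. There are an instance
$\Gamma$ and an integer $j\ge0$ with $S_n(\Gamma)=n^jF(n)$ for all $n$ if and only if
\[
  F(mn)\ge F(m)F(n),\qquad\frac{F(n+1)}{F(n)}=1+O(1/n),\qquad\{(n,s):s\le F(n)\}\in\NE .
\]
\end{corollary}

\begin{proof}
The function $S_n(\Gamma)$ has these three properties by Proposition~\ref{prop:necessary}, and division by $n^j$ preserves them.
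Conversely, $d_n=F(n)/n^k$ is bounded and supermultiplicative, so $d_n\le1$. As $F(1)\ge1$, we get $d_1=1$. The other two properties
give (A2) and (A3), and $\inf d_n>0$. Apply Theorem~\ref{thm:main}, adding unused variables if necessary so that $v\ge k$.
\end{proof}

\begin{remark}[Ordinary spectra]
Let $M\in\NE$ be a multiplicatively closed set of positive integers containing $1$. Put $d_n=1$ for $n\in M$ and $d_n=1-1/n$ otherwise.
This sequence is admissible and at least $1/2$. So $M$ is the set of orders of the finite models of a finite system of identities,
which recovers the description that follows from \cite{McK,JS}.
\end{remark}

\begin{remark}[Effectivity]
\label{rem:effective}
Fagin's sentence and the PCP verifier can be computed from a machine and its time bound. Every other constant above is obtained from
$L$ and the sizes of the tests by explicit estimates. Hence $\Gamma$ can be computed from $k$, rational $L$ and $\eta$, and a clocked
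machine for (A3).
\end{remark}

\section{Applications}
\label{sec:applications}

\subsection{Limiting densities}

A real number is \emph{limit-computable} if it is the limit of a computable sequence of rationals. No rate of convergence is
required. This class contains all computable reals, and also uncomputable ones such as halting probabilities.

\begin{corollary}[Leading constants]
\label{cor:limits}
The real numbers of the form $\lim_n\delta_n(\Gamma)$ are exactly the limit-computable reals in $[0,1]$. There are also instances whose
density is bounded away from zero and does not converge.
\end{corollary}

\begin{proof}
Each density is a computable sequence of rationals, so its limit, if it exists, is limit-computable. The instances $x=y$ and $x=x$ have
limits $0$ and $1$.

Let $\zeta\in(0,1)$ be limit-computable. Choose rationals $a<\zeta<b<1$ with $b>0$ and $b^2<a$, and choose $k$ with $a-2^{-k}\ge b^2$.
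Run a program that prints a sequence of rationals in $[a,b]$ converging to $\zeta$. Let $y_j$ be the last value printed within $j$ steps,
or $a$ if there is none. Define $g(2^j)=y_j$, and interpolate $g$ linearly between consecutive powers of two. Put $d_1=1$ and
\[
  d_n=\lfloor n^kg(n)\rfloor/n^k\qquad(n\ge2).
\]
Then $d_n\in[b^2,b]$ for $n\ge2$, which gives (A1). Since $|g(n+1)-g(n)|\le2/n$, condition (A2) holds. The number $d_n$ is computable in
time polynomial in $n$, which gives (A3). So $d$ is a density, and $d_n\to\zeta$. For the last assertion, let $y_j$ alternate between $a$
and $b$ instead.
\end{proof}

Thus the convergence of the exponent proved in \cite{Riis-a} has no counterpart for the leading constant.

\subsection{Presentations of the trivial variety}

Riis observes that logically equivalent systems of identities can define different optimisation problems. His example, the self-decoding
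orthogonal square, has only one-element models \cite{Riis-a}. Systems of this kind already realise every positive density that does not
require a larger model.

\begin{corollary}[Inconsistent systems]
\label{cor:trivial}
Let $d$ be admissible, with $\inf d_n>0$ and $d_n<1$ for all $n\ge2$. Then $d$ is the density of an instance whose equations, read as
identities, imply $y=y'$.
\end{corollary}

\begin{proof}
Let $\Gamma$ have density $d$ and variables $\bar x$. Add variables $y,y'$, constants $\bar c$, a symbol $g$, and the equations
\[
  g(\bar x,y)=y,\qquad g(\bar c,y)=g(\bar c,y').
\]
Substituting $\bar c$ for $\bar x$ derives $y=y'$. Adding equations cannot increase the density. For $n\ge2$, take an optimal interpretation
of $\Gamma$ and let $\bar c$ be a tuple that is not a solution. Let $g(\bar c,\cdot)$ be constant, and put $g(\bar x,y)=y$ for
$\bar x\ne\bar c$. Every solution of $\Gamma$ then satisfies the new equations for all $y,y'$.
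\end{proof}

\subsection{Undecidability with a gap}

McKenzie \cite{McK} showed that it is undecidable whether $\delta_n(\Gamma)=1$ for some $n\ge2$. The problem stays undecidable when the
negative instances are far from satisfiable at every order.

\begin{corollary}[Gap undecidability]
\label{cor:gap}
Fix a rational $\eta\in(0,1)$. No algorithm distinguishes the instances with $\delta_n(\Gamma)=1$ for all sufficiently large $n$ from those
with $\delta_n(\Gamma)\le\eta$ for all $n\ge2$.
\end{corollary}

\begin{proof}
Given a Turing machine with halting time $T\le\infty$ on the empty input, put $d_1=1$ and
\[
  d_n=\max\bigl\{0,\min\{1,\,2-T/n\}\bigr\}\qquad(n\ge2).
\]
Running the machine for $2n$ steps determines the integer $nd_n$, so (A3) holds with $k=1$. Condition (A2) holds with $L=2$, independently
of $T$. If $m,n\ge2$ and $d_m>0$, then $T<2m\le mn$ and $d_{mn}=1$. This gives (A1).

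By Remark~\ref{rem:effective}, we can compute an instance $\Gamma$ as in Theorem~\ref{thm:main}. If the machine halts, then
$\delta_n(\Gamma)=1$ for $n\ge T$. Otherwise $\delta_n(\Gamma)\le\eta$ for all $n\ge2$.
\end{proof}

\section{Conclusion and open questions}
\label{sec:conclusion}

For densities bounded away from zero, taking products, changing one letter and counting solutions account for every restriction on the
maximum code size. Three problems remain outside the method.
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{Vanishing densities.} Lemma~\ref{lem:penalty} uses about $C/\eta$ copies of the check, so it needs a positive threshold. Does
Corollary~\ref{cor:sizes} hold for every polynomially bounded $F$?
\item \textbf{Guessing games.} The copies of the check share their function symbols, and diversification destroys this. Which functions of
$n$ are, up to a power of $n$, the maximum number of winning configurations of a guessing game?
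\item \textbf{Few variables.} The number of variables in our construction depends on $d$. Which densities occur for systems in two variables,
such as the identities for Steiner quasigroups and self-orthogonal Latin squares?
\end{enumerate}

\end{document}
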